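# NO FIXED NUMBER OF ROUNDS SUFFICES: AN UNCONDITIONAL PERPLEXITY GAP FOR RECIRCULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers that feed deep states back into their key–value cache are often trained and evaluated through a few parallel rounds, and the measured loss is close to that of the exact recursion. One might hope that a suitably retrained model can always close the gap, since teacher forcing reveals every earlier answer. We prove that the gap can instead be nearly the largest possible. For every $k$ and $\delta$, we construct a distribution on texts of length $T$ over $q$ symbols in which all but a $\delta$ fraction of the tokens are determined by their past. A two-layer recirculating transformer of polylogarithmic width has perplexity at most about $q^\delta$ on it, as does an ordinary transformer with $k+1$ layers. Every finite-precision causal model of depth $k$ and width up to about $T^{1/k}$ does no better than uniform guessing, at every position, up to an exponentially small error. The bound holds for all weights and uses no complexity assumption. It implies that $\Omega(\log T/\log\log T)$ parallel rounds can be necessary at polylogarithmic width, and that the best achievable loss can follow any nonincreasing curve in the number of rounds.

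## 1 INTRODUCTION AND RELATED WORK

Feedback lets later tokens read the deep representations of earlier ones (Fan et al., 2020). Recirculation (Mozer et al., 2026) obtains it by mixing a deep state of each token into a shallow layer of the same token and rewriting its cache. The exact computation is sequential, so such models are often run through a few parallel passes. Anonymous (2026) calls this Jacobi recirculation, proves convergence under a contraction condition, and finds that two or three rounds reproduce the exact computation on pretrained models. For related architectures, the reported gap between parallel and exact training is below 0.005 in validation loss (Cai et al., 2026) and as small as 0.002 bits per byte (Huang et al., 2026).

Anonymous (2026) asks how close a model trained through a few rounds comes to one trained through the recursion. A model whose own iteration converges slowly does not answer this question, because training may find different weights that predict equally well in few rounds. The question concerns the best loss attainable by *any* few-round model. Can exact recurrence lower that loss substantially?

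Earlier theory does not decide this. Circuit upper bounds on transformers (Merrill & Sabharwal, 2023) give separations only under complexity conjectures. Hahn (2020) bounds the cross-entropy of a transformer whose weights stay fixed as the length grows. Communication arguments handle unrestricted weights for one layer (Sanford et al., 2023) and for loops over a frozen cache (Xie et al., 2026). The closest work is that of Chen et al. (2024), who prove that an $L$-layer decoder needs width $T^{2^{-4L}}$ for a composition task. Arunachalam et al. (2026) adapt their method to a quantum separation. These multi-layer bounds concern one answer at the end of a long prompt, which contributes a vanishing share of the average loss.

A bound on perplexity faces two further obstacles. Almost all positions must be hard at once, although each is followed by many tokens that can keep computing. Moreover, teacher forcing hands the model all earlier answers, which could serve as a free chain of thought. Indeed, a source whose past and future share at most $I$ nats can be predicted within average excess loss $\eta$ from its last $I/\eta$ symbols (Sharan et al., 2018). Small-state tracking problems therefore give no constant gap against wide models with unrestricted feedforward blocks.

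**Contributions.** (1) We construct a source of arbitrarily small entropy rate that a two-layer recirculating model predicts almost optimally. (2) We prove that no shallow causal model predicts any of its tokens noticeably better than chance. The threshold is exact in depth and tight up to polylogarithmic factors in width. To our knowledge, this is the first unconditional constant gap in per-token loss against multi-layer transformers with unrestricted weights. (3) We derive consequences for the number of Jacobi rounds, for the training objective, and for loss as a function of depth.

**Borrowed ideas.** Placing shrinking blocks of input along a causal sequence is due to Chen et al. (2024). Our repeated use of Cauchy–Schwarz follows Babai et al. (1992), and our codes are those of Gál et al. (2013). The source combines affine hashing (Carter & Wegman, 1979) with a tree of keys (Goldreich et al., 1986). Its use of fresh seeds against a limited observer is in the spirit of Nisan & Zuckerman (1996).

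## 2 PRELIMINARIES

**Transformers.** A model reads $x_0,\dots,x_{T-1}$ and outputs a distribution $P_t$ for $x_{t+1}$. Its loss is
$$\mathcal F=\frac1{T-1}\sum_{t=0}^{T-2}\mathbb E[-\ln P_t(x_{t+1})],$$
and its perplexity is $e^{\mathcal F}$. A layer applies causal multi-head softmax attention and then a position-wise map of its input and the head outputs. As is usual in communication lower bounds, these maps and the positional embeddings are unrestricted. We write $\log$ for $\log_2$.

**Recirculation.** Number the layers $0,\dots,L-1$, fix $d<s$, and let $p=s-d$. *Sequential recirculation* first runs token $t$ against the current cache. This source pass gives the prediction and the states $z_{d,t}$ and $z_{s,t}$. Under the additive rule, it then forms
$$\tilde z_{d,t}=z_{d,t}+\alpha\frac{\|z_{d,t}\|}{\|z_{s,t}\|}z_{s,t},$$
reruns the layers above $d$ from $\tilde z_{d,t}$, and overwrites the cache entries of token $t$.

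*Jacobi recirculation* starts with a plain pass through layer $s$. Each of its $K$ rounds mixes at all positions, recomputes the cache, and runs a source pass against the new cache. Only the last round continues above layer $s$. Our lower bound permits any position-wise mixing rule.

**Causal machines.** A *scan* of width $\nu\ge1$ passes a $\nu$-bit accumulator from left to right over a sequence of states and returns its final value. The update at each position is an arbitrary function of the position, its state, and the accumulator. A *reader* makes scans adaptively and outputs any function of their results. Its *cost* is the largest total width over all possible sequences of results.

A *causal machine* of depth $D$ and bandwidth $B$ starts from $\sigma_t^0=x_t$. In layer $l=1,\dots,D$, position $t$ chooses a reader of cost at most $B$ as a function of $(l,t,\sigma_t^{l-1})$. It applies the reader to $(\sigma_j^{l-1})_{j<t}$ and appends the results to $\sigma_t^{l-1}$, which gives $\sigma_t^l$.

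An *$N$-step prediction* at position $t$ is a distribution output by a reader of cost at most $2NDB$ on $(\sigma_j^{D-1})_{j\le t}$.

**Lemma 1 (Depth of Jacobi recirculation).** *Suppose each layer has $n_h$ heads of value dimension $d_v$ and uses $\rho$-bit numbers, summed exactly in fixed point or from left to right with rounding. For some $B_0=O(n_hd_v(\rho+\log T))$:*

*(i) An $L$-layer transformer is a causal machine of depth $L$ and bandwidth $B_0$. This remains true if some layers are nonlinear recurrent layers with $B_0$ bits of state.*

*(ii) Jacobi recirculation with $K$ rounds has depth $L+Kp$ and bandwidth $2B_0$.*

*(iii) If a token fits in $B_0$ bits, the ordinary prediction is a one-step prediction. A prediction made after generating $N-1$ scratch tokens, even by sequential recirculation, is an $N$-step prediction.*

## 3 A SOURCE THAT NEEDS RECIRCULATION

### 3.1 Construction

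Fix integers $k,N\ge1$, a real $\delta\in(0,1)$, a prime $q$ with $64k\le q\le T$, and an integer $B$ with
$$\log q\;\le\;B\;\le\;10^{-6}(\delta/k)^3\,(T/N)^{1/k}.\tag{1}$$
The vocabulary is the field $\mathbb F=\mathbb F_q$. Put $\gamma=1/(4k)$ and $r=\lceil 8k/\delta\rceil$. Let $b$ be the largest multiple of $8k$ with $rNb^k\le\delta T/6$, and define
$$n_i=Nb^{k+1-i},\qquad m_i=rn_i\quad(1\le i\le k+1),\qquad J=(1-\gamma)b-1 .$$
None of these quantities depends on $B$.

We need linear maps that spread dependence widely and that one attention layer can evaluate. A *bucket matrix* has entries $A[o,e]=c_e\mathbf 1[h(o)=h'(e)]$, for coefficients $c_e\in\mathbb F$ and labelings $h,h'$ of its rows and columns.

**Lemma 2 (Codes from bucket sums, after Gál et al., 2013).** *For each $i\le k$ there is a matrix $M_i\in\mathbb F^{(1-\gamma)m_i\times m_i}$ such that $uM_i$ has at least $\gamma m_i/2$ nonzero entries for every row vector $u\ne0$. It is a sum of $C=O(\log^3T)$ bucket matrices with $O(\log T)$-bit labels.*

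For $a\in\mathbb F^{n_i}$, let $\bar a\in\mathbb F^{m_i}$ repeat each entry $r$ times. The symbol $\odot$ denotes the entrywise product.

> **Algorithm 1** The source
>
> Draw a uniform *key* $(f,g)\in\mathbb F^{m_1}\times\mathbb F^{m_1}$ and emit it. Call SEGMENT$(1,f,g)$ repeatedly with this key, and stop after $T$ tokens.
>
> SEGMENT$(i,f,g)$:
> 1. Draw a uniform *seed* $a\in\mathbb F^{n_i}$ and emit it.
> 2. Set $y=f+\bar a\odot g$ and $v=M_iy$.
> 3. If $i=k$, emit one uniform *spacer* token and then the entries of $v$.
> 4. If $i<k$, split $v$ into $v^0,v^1,\dots,v^J\in\mathbb F^{m_{i+1}}$. For $j=1,\dots,J$, call SEGMENT$(i+1,v^j,v^0)$.

Key, seed, and spacer tokens are *random tokens*. The remaining *output tokens* are functions of the preceding text. The role of each position is fixed in advance, and at most $\delta T$ tokens are random (Appendix B.3).

### 3.2 Guarantees

Both theorems are proved in Appendix B.

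**Theorem 1 (Recirculation predicts the source).** *Fix any mixing coefficient $\alpha\in(0,1]$. There is a two-layer transformer with $(s,d)=(1,0)$ whose sequential recirculation has loss*
$$\mathcal F\le\delta\ln q+1/T .$$
*Its hidden size and bandwidth are $O(q+k^2\delta^{-2}\log^4T)$, and its precision is $O(\log T)$. Jacobi recirculation gives the same predictions once $K\ge\max(1,k-1)$. So does an ordinary transformer with $k+1$ layers and the same size bounds.*

**Theorem 2 (Shallower models are at chance).** *Let $U$ be the uniform distribution on $\mathbb F$. For every causal machine of depth at most $k$ and bandwidth at most $B$, every $t\le T-2$, and every $N$-step prediction $P_t$,*
$$\mathbb E[-\ln P_t(x_{t+1})]\;\ge\;\ln q+\mathbb E\big\|\sqrt{P_t}-\sqrt U\big\|_2^2-2^{-B}.\tag{2}$$

The two bounds meet. A two-layer model with $K\le k-2$ rounds has depth at most $k$, so it is at chance for every choice of weights within the bandwidth limit. With $k-1$ rounds, the model of Theorem 1 is almost optimal. The exponent in (1) is also tight: for $N=1$, depth $k$ suffices at bandwidth $T^{1/k}\operatorname{poly}(\log T,1/\delta)$ (Appendix B.4).

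### 3.3 Why the rounds cannot be skipped

Each output lies in $k$ nested segments. It depends on much of the seed of each one, and the tokens of the next smaller segment have too little bandwidth to fetch that much. The seed tokens must therefore combine their seed with $(f,g)$ themselves. They can do so only after the preceding level has finished, which costs one layer per level.

Teacher forcing could break this argument, since earlier outputs far outnumber the seeds and reveal much of $v$. The construction confines this leak to a known subspace. Earlier siblings expose only the vectors $v^j+\bar a\odot v^0$, in which $v^j$ masks the shared part $v^0$. The proof tracks linear functions outside that subspace, and the distance of the code keeps them outside it at the preceding level.

## 4 CONSEQUENCES

### 4.1 Number of rounds

**Corollary 1.** *Fix $c>0$. For large $T$, there is a source with $q=\Theta(\log T/\log\log T)$ on which a two-layer recirculating transformer of polylogarithmic width has perplexity $1+o(1)$, while every causal machine of bandwidth at most $\log^cT$ and depth at most*
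$$\frac{\log T}{(c+8)\log\log T}$$
*has perplexity at least $q-o(1)$.*

With a fixed number of layers, Jacobi recirculation therefore needs $\Omega(\log T/\log\log T)$ rounds, however its weights and mixer are chosen. The same holds for the number of loops of a looped transformer.

### 4.2 Training

Write $\mathcal F_K(\theta)$ and $\mathcal F_\star(\theta)$ for the population losses of the $K$-round and sequential computations. Consider a model family that contains the model of Theorem 1 and satisfies $L+Kp\le k$ and $2B_0\le B$. Then
$$\inf_\theta\mathcal F_\star(\theta)\le\delta\ln q+1/T,\qquad \inf_\theta\mathcal F_K(\theta)\ge\ln q-2^{-B}.$$
A model with a zero output head is within $2^{-B}$ of the global optimum of $\mathcal F_K$, and its sequential loss is $\ln q$. By (2), every near-minimizer of $\mathcal F_K$ makes nearly uniform $K$-round predictions on average. Even global optimization of the few-round objective thus gives no guarantee for the sequential objective without a further hypothesis, such as the contraction assumed by Anonymous (2026).

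### 4.3 Loss as a function of depth

**Corollary 2.** *Fix $k$, $\delta$, a prime $q\ge64k$, and numbers $1\ge\ell_1\ge\dots\ge\ell_k\ge0$. For large $T$, there is one source with the following properties for every $D\le k$. Every depth-$D$ causal machine of bandwidth $T^{o(1)}$ has loss at least $\ell_D\ln q-o(1)$. Some $D$-layer transformer of polylogarithmic width has loss at most $(\ell_D+\delta)\ln q+o(1)$. For $D\ge3$, so does some two-layer model with $D-2$ Jacobi rounds.*

In particular, the best loss can stay almost flat for any prescribed number of rounds and then fall almost to zero.

## 5 CONCLUSION

Exact recurrence can lower perplexity from the vocabulary size to nearly one, on a source where no retraining of a few-round model of moderate width helps. The small gaps measured so far therefore depend on the data and models studied. They do not follow from teacher forcing or from the freedom to retrain. Appendix A discusses limitations.

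## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or formally verified.

## REFERENCES

Anonymous. Jacobi recirculation: Parallelizing recirculation with fixed-point iteration. Under review at ICLR 2027, 2026.

S. Arunachalam, A. Dutt, H. Krovi, and R. Sengupta. Separating quantum circuits from classical LLMs. arXiv:2608.03962, 2026.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 45(2), 1992.

Z. Cai, X. Zhu, Y. Dong, Y. He, and S. Arora. T²MLR: Transformer with temporal middle-layer recurrence. arXiv:2607.15178, 2026.

J. L. Carter and M. N. Wegman. Universal classes of hash functions. *JCSS*, 18(2), 1979.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

A. Fan, T. Lavril, E. Grave, A. Joulin, and S. Sukhbaatar. Addressing some limitations of transformers with feedback memory. arXiv:2002.09402, 2020.

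A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, and E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *IEEE Transactions on Information Theory*, 59(10), 2013.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *JACM*, 33(4), 1986.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

Z. Huang et al. Latent recurrent transformer: Architecture exploration, training strategies, and scaling behavior. arXiv:2605.26797, 2026.

W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11, 2023.

M. C. Mozer, S. A. Siddiqui, D. Sawyer, S. Sanyal, and R. Liu. Recirculation. arXiv:2608.17981, 2026.

N. Nisan and D. Zuckerman. Randomness is linear in space. *JCSS*, 52(1), 1996.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

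V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

Q. Xie et al. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.

## A LIMITATIONS AND FUTURE WORK

**Limitations.** The source is synthetic and the constants are large, so the results make no claim about natural text at current context lengths. The lower bound requires finite precision and causal information flow. It does not cover solvers in which earlier positions read later ones. Scratch tokens are generated for one prediction and then discarded. The upper bound stores its wiring in a positional embedding table, uses no normalization inside layers, and allows position-wise maps deeper than one hidden layer.

**Future work.** We do not know whether some source predicted by a small recirculating model forces polynomially many rounds on every causal model. It is also open whether some training procedure that uses only few-round passes, with a different objective, can learn the model of Theorem 1.

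## B STATEMENTS AND PROOFS

### B.1 Proof of Lemma 1

(i) A position knows its own queries, and the key and value at position $j$ are functions of the state there. Three scans compute the maximum score, the softmax denominator, and the weighted sum of values for every head. The position includes its own term locally. The total width is $O(n_hd_v(\rho+\log T))$. A recurrent layer is one scan whose accumulator is the recurrent state.

(ii) The plain pass takes $s+1$ layers, and mixing is local. Within a round, the recirculated and source passes at a given layer read the same keys and values of earlier tokens. These are functions of the recirculated input to that layer. One machine layer of bandwidth $2B_0$ therefore advances both passes. The depth is
$$(s+1)+(K-1)p+(L-d-1)=L+Kp .$$

(iii) Let $D$ and $B$ be the depth and bandwidth just obtained. The state $\sigma_j^{D-1}$ contains all lower states of position $j$ and determines its whole cache. A reader fetches $x_t$ at cost at most $B$ and recomputes $\sigma_t^D$ at cost at most $DB$. Each scratch token costs at most $DB$ more. In particular, sequential recirculation uses at most $2L$ attention layers per token, each of cost $B_0=B/2$. The reader handles attention among scratch tokens internally. The total is at most $(ND+1)B\le2NDB$. Sampling is covered by conditioning on its random bits. □

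### B.2 Proof of Lemma 2

Write $m=m_i$. For a labeling $h$ of the rows, the *bucket sums* of $u$ are the numbers $\sum_{o:h(o)=\beta}u_o$, one for each possible label $\beta$.

**Row labelings.** For each power of two $w\le m$, draw $R=\lceil\log(4mq)\rceil$ independent uniform labelings with $512w$ labels. Let $u$ have $w'\in[w,2w)$ nonzero entries, and label those rows one at a time. Each receives an already used label with conditional probability at most $1/256$. At least $w'/4$ such collisions therefore occur with probability at most $2^{w'}256^{-w'/4}=2^{-w'}$.

With fewer collisions, at least $w'/2$ of these rows share a bucket with no other nonzero row. A fraction at least $2^{-10}$ of the bucket sums is then nonzero. All $R$ labelings fail for $u$ with probability at most $(4mq)^{-w'}$. There are at most $(mq)^{w'}$ such vectors, and $\sum_{w'\ge1}4^{-w'}<1$. We can thus fix $O(\log^2T)$ labelings such that every $u\ne0$ has at least a $2^{-10}$ fraction of nonzero bucket sums under one of them.

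**Column labelings.** For each fixed row labeling, draw $\lceil2^{10}\ln(2q/\gamma)\rceil$ bucket matrices with independent uniform $h'(e)$ and $c_e$. Let $M$ be the sum of all these matrices, of which there are $O(\log^3T)$.

For fixed $u\ne0$, the entries of $uM$ are independent. Except with probability $\gamma/(2q)$, a given column selects some nonzero bucket sum, and its entry is then uniform. Each entry is thus zero with probability at most $(1+\gamma/2)/q$.

Put $\Delta=\gamma m/2$, which is an integer. The probability that some $u\ne0$ gives at least $m-\Delta$ zeros is at most
$$q^{m-2\Delta}\binom m\Delta\Big(\frac{1+\gamma/2}{q}\Big)^{m-\Delta}\le\Big(\frac{2e^2}{\gamma q}\Big)^{\Delta}<1,$$
since $\gamma q\ge16$. □

### B.3 Sizes

**Lemma B.1.** *We have $b\ge320k^2rB$. A level-$i$ segment has at most $2m_i$ tokens, and at most $\delta T$ tokens of the text are random.*

*Proof.* Using $r\le9k/\delta$, $k^{1/k}\le3/2$, and (1),
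$$\Big(\frac{\delta T}{6rN}\Big)^{1/k}\ge\frac{\delta^2}{81}\Big(\frac TN\Big)^{1/k}\ge1000k^2rB .$$
Rounding down to a multiple of $8k$ gives the first claim.

A level-$i$ segment has $J^{k-i}(1-\gamma)m_k$ outputs. Since $(1-2\gamma)b\le J\le b$ and $(1-2\gamma)^k\ge1/2$, this number lies in $[m_i/2,m_i]$. The seeds of each level contribute at most $n_i$ tokens, and so do the spacers. The segment therefore has at most $2km_i/r\le\delta m_i/4$ random tokens. This proves the second claim.

Complete level-one segments contain at most $\delta T/2$ random tokens in total. The key and the last, possibly incomplete, segment contain at most $3m_1\le\delta T/2$. □

### B.4 Proof of Theorem 1

**Registers.** Give key tokens stage $0$ and level-$i$ seed tokens stage $i$. A position followed by an output is a *predictor* and has stage $k+1$. Because of the spacers, no position has two stages.

Each position has a register of $rC$ slots holding integers in $[0,q)$. Each slot carries a label determined by the position. Unused slots carry a null label that is never requested. The intended contents are as follows.

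- A key token holds its value in its first slot, labeled by its position.
- A seed token is responsible for the $r$ coordinates $e$ of $y$ at which $\bar a$ repeats that token. For each such $e$ and each bucket matrix $(h,h',c)$ of $M_i$, it holds $c_ey_e$ with label (segment, $h'(e)$).
- A predictor holds the next output.

An entry $v_o$ is the sum modulo $q$ of $rC$ integer sums. Each of these adds one slot over all positions where that slot has label (segment, $h(o)$), for the corresponding $h$. A seed token of stage $i\ge2$ needs its own value and $2r$ entries of its parent's $v$. At stage $1$ it needs $2r$ key entries instead. A predictor needs one entry of $v$. Every register of stage $i\ge1$ is thus determined by its token, its position, and at most $2r^2C$ sums over strictly earlier registers of stage $i-1$.

**One layer computes the sums.** Use $2r$ heads for each slot. The key is the $\pm1$ binary encoding of the slot's label, and the value is its content. The query is the encoding of the requested label, multiplied by $\ln(4qT)$.

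Matching positions have equal scores, which exceed all others by at least $2\ln(4qT)$. If there is a match, the head returns the mean over the matches with error at most $qT(4qT)^{-2}<1/(4T)$. Multiplying by the number of matches and rounding gives the exact sum. If there is no match, the head is ignored.

Labels, requests, match counts, and coefficients depend only on the position, and we store them in its embedding. The position-wise map only multiplies, rounds, and computes modulo $q$. It always writes integers in $[0,q)$, so the error bound also holds while other registers are incorrect. A precision of $O(\log T)$ bits suffices.

**The ordinary transformer.** Initialize stage $0$ in the embedding, and recompute all other registers in each layer. By induction, stages up to $i$ are correct after $i$ layers. After $k+1$ layers, each predictor gives logit $\ln(qT)$ to its value and zero to the others, using a one-hot field of size $q$. All other positions output zero logits.

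The loss is at most $1/T$ on an output and exactly $\ln q$ on a random token. Since $x_0$ is random and unscored, at most $\delta T-1\le\delta(T-1)$ scored tokens are random. This gives the loss bound. The size is $O(q+r^2C\log T)$, as claimed.

**The recirculating transformer.** Layer $0$ computes stage $1$. Its output $z_d$ contains the token, the positional data, and a field $X$. This field holds the register at stages $0$ and $1$ and is zero otherwise.

Layer $1$ computes registers of stages at least $2$. Its output $z_s$ contains the one-hot prediction and a field $Y$. This field holds the computed register at those stages and is zero otherwise.

Place $z_d$ and $z_s$ on disjoint coordinates. Store every bit together with its complement, and pad both states to the same number of bits. Their norms are then equal and constant, so $\tilde z_d=z_d+\alpha z_s$. Layer $1$ takes its queries and keys from the positional data. Its value projection adds the $X$ field to $1/\alpha$ times the $Y$ field. Thus registers of stage at most $1$ are correct in every cache. After mixing, the cache also holds each deeper register as computed by its latest source pass.

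Under sequential recirculation, induction on $t$ shows that every register is correct. Under Jacobi recirculation, the plain pass computes stage $2$ correctly, and by induction round $K$ computes all stages up to $K+2$. The predictors are correct once $K\ge k-1$. □

**Tightness in width.** Let $N=1$. A predictor can fetch all $b$ seed tokens of its segment, together with all $2rb$ entries of $(f,g)$ from stage $k-1$. With its row of $M_k$ in its embedding, it then computes the output in layer $k$. This takes $O(br^2C)$ heads, and $b\le T^{1/k}$.

### B.5 Proof of Theorem 2

Pad the machine to depth $k$ and bandwidth $B$. Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x/q)$. We first suppose that $x_{t+1}$ is an output.

#### B.5.1 Blocks and leaks

For $i=1,\dots,k$, consider the level-$i$ segment containing position $t+1$. Let $t_i$ be its first position, $a_i$ its seed, and $v_i$ its vector $v$. Put $t_{k+1}=t+1$, and call $[t_i,t_{i+1})$ *block $i$*. Block $0$ is $[0,t_1)$.

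Condition on all spacers and on all seeds other than $a_1,\dots,a_k$. The bounds below hold for every such conditioning. The key and $a_1,\dots,a_k$ remain independent and uniform.

For $i<k$, let $j_i$ be the index of the child containing position $t+1$. Let $a^{(j)}$ be the fixed seed of an earlier child $j$. Define a linear map by
$$W_iv=\big(v^j+\bar a^{(j)}\odot v^0\big)_{1\le j<j_i}.$$
For $i=k$, let $W_kv$ list the entries of $v$ before the target entry. In both cases, the text of block $i$ is a fixed function of $(a_i,W_iv_i)$. This function is defined for every pair $(a,\eta)$, and $\eta$ has at most $q^{m_i}$ possible values.

Call a row vector $u$ *fresh at level $i$* if it is outside the row space of $W_i$. We use two facts.

**(F1)** A nonzero vector supported on the target entry is fresh at level $k$.

**(F2)** For $i<k$, a nonzero vector supported on parts $0$ and $j_i$ is fresh at level $i$.

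The first is immediate. For the second, part $j$ of $\xi W_i$ equals $\xi^j$ when $1\le j<j_i$. If all these parts vanish, then $\xi=0$.

#### B.5.2 Fresh functions are unpredictable

Put $S_i=4kBm_{i+1}$ and $\lambda_i=\gamma n_i/2=m_i/(8kr)$. Lemma B.1 gives
$$\lambda_i\ge10S_i.\tag{3}$$

**Lemma B.2.** *Let $1\le i\le k$ and let $u$ be fresh at level $i$. Let $\psi\in\mathbb C$, with $|\psi|\le1$, be the output of a reader of cost at most $S_i$ on $(\sigma_j^{i-1})_{j<t_{i+1}}$. Then*
$$|\mathbb E[\psi\,\chi(uv_i)]|\le2^{-\lambda_i/4}.$$

*Proof.* We use induction on $i$. Let $\omega$ consist of the key and $a_1,\dots,a_{i-1}$. It determines all states before $t_i$ and the arguments $(f,g)$ of the level-$i$ segment. Write $W=W_i$ and $v(a)=M_i(f+\bar a\odot g)$.

*Step 1: fix the transcript.* Record the accumulator of each scan when it enters block $i$ and when it finishes. A scan of width $\nu$ has $4^\nu$ possible records. By induction on the remaining cost, there are at most $4^{S_i}$ transcripts $\tau$. Each determines the scans made and the output $\psi$.

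The run has transcript $\tau$ exactly when two conditions hold. Each scan specified by $\tau$ must reach its recorded entry value, and block $i$ must carry that value to the recorded final value. Let $A_\tau(\omega)$ indicate the first condition. Let $C_\tau(\omega,a,\eta)$ indicate the second when block $i$ is filled with the text given by $(a,\eta)$. Then
$$|\mathbb E[\psi\chi(uv_i)]|\le\sum_\tau|I_\tau|,\qquad I_\tau=\mathbb E_\omega\Big[A_\tau(\omega)\,\mathbb E_a\big[C_\tau(\omega,a,Wv(a))\,\chi(uv(a))\big]\Big].\tag{4}$$

*Step 2: duplicate the seed.* By Cauchy–Schwarz in $\omega$, we have $|I_\tau|^2\le\mathbb E_{a,a'}|\Phi(a,a')|$ for independent uniform seeds $a,a'$, where
$$\Phi(a,a')=\mathbb E_\omega\big[C_\tau(\omega,a,Wv(a))\,C_\tau(\omega,a',Wv(a'))\,\chi(uv(a)-uv(a'))\big].$$
Call the pair *close* if it agrees in at least $\lambda_i$ coordinates. This has probability at most
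$$\binom{n_i}{\lambda_i}q^{-\lambda_i}\le\Big(\frac{2e}{\gamma q}\Big)^{\lambda_i}\le2^{-\lambda_i}.$$
Always $|\Phi|\le1$. Steps 3–5 show that $|\Phi(a,a')|\le2^{-\lambda_i}$ for every pair that is not close. Fix such a pair.

*Step 3: expand the leak.* For a uniform row vector $\xi$,
$$C_\tau(\omega,a,Wv(a))=\sum_\eta C_\tau(\omega,a,\eta)\,\mathbb E_\xi\,\chi\big(\xi(Wv(a)-\eta)\big).$$
Apply this to both factors. Since $\xi'$ and $-\xi'$ range over the same set,
$$|\Phi(a,a')|\le q^{2m_i}\max_{\eta,\eta',\xi,\xi'}\big|\mathbb E_\omega[C_\tau(\omega,a,\eta)\,C_\tau(\omega,a',\eta')\,\chi(\Theta)]\big|,\tag{5}$$
where $\Theta=(u+\xi W)v(a)-(u+\xi'W)v(a')$.

*Step 4: the phase is nontrivial.* Put $w=(u+\xi W)M_i$ and $w'=(u+\xi'W)M_i$. Then
$$\Theta=\langle w-w',f\rangle+\langle w\odot\bar a-w'\odot\bar a',g\rangle .$$
Freshness gives $u+\xi W\ne0$, so $w$ has at least $\gamma m_i/2=r\lambda_i$ nonzero entries by Lemma 2. The vectors $\bar a$ and $\bar a'$ agree in fewer than $r\lambda_i$ entries. If $w\ne w'$, the coefficient of $f$ is nonzero. If $w=w'$, the coefficient of $g$ is $w\odot(\bar a-\bar a')\ne0$. Hence $\Theta$ is a nonzero linear function of $(f,g)$ for all $\xi,\xi'$.

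*Step 5: descend one level.* Fix $\eta,\eta',\xi,\xi'$. If $i=1$, the scanned states are the tokens themselves, so the two indicators in (5) do not depend on $\omega$. The pair $(f,g)$ is the uniform key. The expectation in (5) is therefore zero.

Let $i\ge2$. Then $(f,g)$ consists of parts $j_{i-1}$ and $0$ of $v_{i-1}$. By Step 4 and (F2), $\Theta=u'v_{i-1}$ for a vector $u'$ that is fresh at level $i-1$.

The product of the two indicators is the output of a reader on $(\sigma_j^{i-2})_{j<t_i}$. Indeed, this reader has both candidate texts of block $i$ built in, since $(a,\eta)$ and $(a',\eta')$ are fixed. It computes their states through layer $i-1$, one layer at a time. Whenever a simulated token makes a scan, the reader runs that scan over the real prefix and completes it internally over the simulated block. These scans use only prefix states of layers at most $i-2$, all of which are contained in $\sigma^{i-2}$. The reader then evaluates both indicators internally.

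Each candidate block has at most $2m_i$ tokens, so the cost is at most $4m_i(i-1)B\le S_{i-1}$. The induction hypothesis and (5) give
$$|\Phi(a,a')|\le q^{2m_i}\,2^{-\lambda_{i-1}/4}\le2^{-\lambda_i}.$$
The last step uses (3) and $B\ge\log q$, which give $\lambda_{i-1}/4\ge10kBm_i\ge2m_i\log q+\lambda_i$.

*Conclusion.* We have shown that $|I_\tau|^2\le2\cdot2^{-\lambda_i}$. By (4) and (3),
$$|\mathbb E[\psi\chi(uv_i)]|\le2^{2S_i+1/2-\lambda_i/2}\le2^{-\lambda_i/4}.\qquad\square$$

#### B.5.3 From correlation to loss

Write $\sqrt{P_t(x)}=\sum_{c\in\mathbb F}\psi_c\,\chi(cx)$. Each coefficient has modulus at most one and is the output of a reader of cost at most $2NkB\le S_k$. By (F1), Lemma B.2 applies to every $c\ne0$. Since $\lambda_k\ge40kBrN\ge320B$,
$$\mathbb E\sqrt{P_t(x_{t+1})}\le\mathbb E\psi_0+q\,2^{-80B}.\tag{6}$$
Averaging over the conditioning preserves this bound. If $x_{t+1}$ is a random token, it is uniform and independent of $P_t$, so (6) holds with no error term.

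Finally, $-\ln x\ge2-2\sqrt x$ and $2-2\sqrt q\,\psi_0=\|\sqrt{P_t}-\sqrt U\|_2^2$. Therefore
$$\mathbb E\big[-\ln\big(qP_t(x_{t+1})\big)\big]\ge\mathbb E\|\sqrt{P_t}-\sqrt U\|_2^2-2q^{3/2}2^{-80B}.$$
As $q\le2^B$, the error is at most $2^{-B}$. This proves (2). □

### B.6 Proofs of the corollaries

**Corollary 1.** Take $k=\lfloor\log T/((c+8)\log\log T)\rfloor$, $N=1$, $\delta=1/\log T$, and a prime $q\in[64k,128k]$. The upper limit in (1) is at least $10^{-6}\log^{c+2}T$, so $B=\lceil\log^{c+1}T\rceil$ is admissible for large $T$. Theorem 1 gives perplexity at most $q^\delta e^{1/T}=1+o(1)$. Theorem 2 gives perplexity at least $q\exp(-2^{-B})=q-o(1)$. □

**Corollary 2.** Put $\ell_{k+1}=0$. For each $j\le k$ with $\ell_j>\ell_{j+1}$, take an independent source with depth parameter $j$, $N=1$, and length $\lfloor(\ell_j-\ell_{j+1})T\rfloor$. Concatenate these pieces and fill the remaining positions with zeros.

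The proof of Theorem 2 applies to each piece after conditioning on the preceding pieces and including them in block $0$. Condition (1) holds for every piece with $B=\lfloor T^{1/(2k)}\rfloor$ and large $T$. The pieces with $j\ge D$ occupy a fraction $\ell_D-o(1)$ of the text, which gives the lower bound.

For the upper bounds, use the constructions of Appendix B.4 on the pieces with $j<D$, with distinct labels for different pieces. Predict uniformly on the other pieces, and give logit $\ln(qT)$ to zero on the filler. The loss is at most $(\ell_D+\delta)\ln q+o(1)$. □
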